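# Numerical Constraints Increase the Expressive Power of Regular XPath

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular XPath is the language of multi-directional regular paths with nested Boolean tests on finite ordered trees. We study its extension with constraints $\rho>k$, which compare the number of nodes selected by a path with a constant. Such constraints can be eliminated from several weaker and several stronger tree languages. We prove that they cannot be eliminated from Regular XPath. There is a formula, using only unnested constraints of the form $\rho>1$, that has no counting-free equivalent, even at the root of binary trees.

We also prove that path equality cannot be expressed by constraints with constant bounds, however they are nested. Counting therefore lies strictly between plain navigation and path equality. Both separations rest on a structure theorem for nondeterministic tree-walking automata.

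## 1. Introduction

XPath selects the nodes of an XML document by describing how to walk to them, and it can also count the nodes that a walk reaches. For instance, the query $\downarrow/[(\downarrow^\star/[b])>5]$ selects the children whose subtree has more than five nodes named $b$. This constraint is only an abbreviation, since one can visit six such nodes in document order.

The situation changes when arbitrary paths can be iterated. Suppose that $\rho$ and $\rho'$ each select one node. Then $(\rho\cup\rho')>1$ says that two long walks end at different places. A counting-free query can follow either walk and inspect its destination, but it has no evident way to compare the two destinations. We prove that in general there is no way.

### Motivations and Related Work

Bárcenas and Lavalle [BL14, Section 3] introduce numerical constraints on multi-directional paths and present them as a gain in succinctness, removable by rewriting. Their paths iterate only the child and parent axes. In the same spirit, counting quantifiers add no expressive power to two-variable logic on ordered trees [BCK17].

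Constant bounds are also redundant in path languages closed under first-order definitions. One example is Conditional XPath [Ma05]. Another is Regular XPath with path equalities. Ten Cate [tC06] proved that the latter has the same unary and binary queries as $\mathrm{FO}^*$, which is first-order logic with transitive closure of formulas having exactly two free variables.

Regular XPath, that is, PDL with converse on ordered trees, lies between these two examples. It is weaker than monadic second-order logic [tCS10], but that lower bound applies equally to its extensions with counting and path equality. Whether path equalities add any power is a question going back to [tC06]. We know of no published separation, either for path equalities or for counting.

Several ideas below come from earlier work. The neutral pieces of Lemma 5.1 adapt the patterns of Bojańczyk and Colcombet [BC06, BC08], who also extract depth-first searches from runs. Removing one level of nesting by a substitution follows [BSSS06, tCS10]. It resembles the restriction method for circuits [FSS84] and the confusion arguments of [BSW12]. We also use Brauer's product of matchings [Br37]. The new ingredients are the reduction of an arbitrary automaton to copies of one three-strand walk, and the treatment of the nodes being counted.

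### Contributions and Outline

Section 2 defines the languages and states the hierarchy theorem. Section 3 constructs the separating queries. Their trees encode families of curves, with one mark on every closed curve, so that counting marks tells whether two curves coincide.

Section 4 states the main technical result: after a suitable substitution, a reachability test gives the same answer at all junctions of the substituted tree. Section 5 develops the structure theory, and Section 6 proves this result. Section 7 derives both separations and shows that Regular XPath is closed under neither intersection nor complementation of paths. Section 8 concludes.

## 2. Counting Regular Path Queries

Trees are finite, ordered and labeled.

### 2.1 Syntax and semantics

**Definition 2.1 (Syntax).** The paths and formulas of Regular XPath, written RX, are

$$\rho ::= \downarrow\mid\uparrow\mid\rightarrow\mid\leftarrow\mid[\varphi]\mid\rho/\rho\mid\rho\cup\rho\mid\rho^\star,\qquad \varphi ::= p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\rho\rangle .$$

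The language $\mathrm{RX}^{\#}$ adds formulas $\rho>k$ for $k\in\mathbb N$. The language $\mathrm{RX}^{\approx}$ adds formulas $\rho\approx\rho'$. In both, the new formulas may be nested freely.

**Definition 2.2 (Semantics).** Paths denote binary relations. The axes are child, parent, next sibling and previous sibling. The path $[\varphi]$ is the identity on the nodes satisfying $\varphi$. The other operators are composition, union and reflexive transitive closure. At a node,

- $\langle\rho\rangle$ holds if $\rho$ selects some node;
- $\rho>k$ holds if $\rho$ selects more than $k$ nodes;
- $\rho\approx\rho'$ holds if the two paths select a common node.

We use two standard facts. By Kleene's theorem, every finite-state walk with definable tests is a path. Also, for any formula $\varphi$, the parity of the number of $\varphi$-nodes in the current subtree is definable from $\varphi$ without further counting. To see this, count modulo 2 to the end of the document, once from the current node and once from just after its subtree.

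### 2.2 The hierarchy

**Theorem 2.3 (Hierarchy).** *In expressive power on finite ordered trees,*

$$\mathrm{RX}\ \subsetneq\ \mathrm{RX}^{\#}\ \subsetneq\ \mathrm{RX}^{\approx}.$$

*Both inclusions are strict already for formulas evaluated at the root of binary trees. The first is witnessed by a formula whose constraints have the form $\rho>1$ with $\rho$ counting-free.*

The second inclusion follows from ten Cate's theorem, because $\rho>k$ is first-order definable from $\rho$. The rest of the paper proves strictness.

## 3. Trees with Marked Curves

### 3.1 Values and curves

Let $\Sigma$ consist of the leaves $0,1,2,m$ and the binary gates $+$ and $*$. Let $\Sigma_0=\Sigma\setminus\{m\}$.

**Definition 3.1 (Values).** The values are the elements of $\mathbb Z_3$ and the *marked* values $[i,j]$, with $i,j\in\mathbb Z_3$. The leaves $0,1,2$ denote themselves, and $m$ denotes $[0,0]$. The gate $+$ is addition on $\mathbb Z_3$, extended by

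$$a+[i,j]=[a+i,j],\qquad [i,j]+a=[i,j+a].$$

The gate $*$ is given by

$$0*x=x*0=x,\qquad 1*1=1,\qquad 2*2=2,\qquad 1*[0,0]=[0,0]*2=[0,0],$$
$$[1,1]*1=1,\qquad 2*[2,2]=2.$$

All other cases are undefined. A tree is *valid* if it has a value. A gate evaluated by one of the last two rules is *closing*. Over $\Sigma_0$, only the values in $\mathbb Z_3$ are considered.

**Definition 3.2 (Curves).** Every node has six terminals $\mathrm{in}_a,\mathrm{out}_a$, for $a\in\mathbb Z_3$. They are linked as follows.

- A leaf $k$ links $\mathrm{in}_a$ to $\mathrm{out}_{a+k}$.
- A leaf $m$ links $\mathrm{in}_a$ to $\mathrm{out}_{2-a}$. Its link from $\mathrm{in}_1$ is its *mark*.
- For each $a$, a gate orders its children. It links its own $\mathrm{in}_a$ to $\mathrm{in}_a$ of the first, $\mathrm{out}_a$ of the first to $\mathrm{in}_a$ of the second, and $\mathrm{out}_a$ of the second to its own $\mathrm{out}_a$.

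At $*$, the left child is first for $a=1,2$ and the right child is first for $a=0$. At $+$, the left child is always first. We also need the *mirrored layout*, in which the right child is always first at $+$.

The links form disjoint curves. The three paths through the subtree of a node, from its in-terminals to its out-terminals, are its *strands*.

**Lemma 3.3.** *The following hold in a valid tree.*

1. *At a node of value $k$, the strands are $a\mapsto a+k$ and carry no mark.*
2. *At a node of value $[i,j]$, they are $a\mapsto 2-i+j-a$ and carry one mark, on the strand from $\mathrm{in}_{1-i}$. In the mirrored layout, $i$ and $j$ are exchanged.*
3. *All links of a non-closing gate lie on its strands. At a closing gate, the remaining links lie on one closed curve. This curve has exactly one mark and contains $\mathrm{in}_0$ of the left child.*

*Proof.* We use induction on the tree. The cases of $+$, and of $*$ with an argument $0$, are immediate. In the other cases $i=j$, so the two layouts agree. Write $Lab$ or $Rab$ for a passage from $\mathrm{in}_a$ to $\mathrm{out}_b$ in the left or right child.

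| Gate | Strands | Closed curve |
|---|---|---|
| $1*1$ | $L20$; $R01$; $L12\,R20\,L01\,R12$ | none |
| $2*2$ | $L10$; $R02$; $L21\,R10\,L02\,R21$ | none |
| $1*[0,0]$ | $L20$; $R02$; $L12\,R20\,L01\,R11$ | none |
| $[0,0]*2$ | $L20$; $R02$; $L11\,R10\,L02\,R21$ | none |
| $[1,1]*1$ | $L20$; $R01$; $L11\,R12$ | $L02\,R20$ |
| $2*[2,2]$ | $L10$; $R02$; $L21\,R11$ | $L02\,R20$ |

Each row has the stated form. ∎

**Example 3.4.** Two constructions will be needed, and both work in either layout.

- The tree $1*(m*2)$ has value $[0,0]$. Its marked strand uses all three links of $m$, so its other strands avoid $m$.
- With $0$ in its hole, the context $1+((1*(\square*1))+1)$ has value $0$. Its strand from $\mathrm{in}_0$ uses all three links of the hole.

### 3.2 The separating queries

For a valid tree $t$, let $\chi(t)$ be the parity of the number of gates evaluated as $[1,1]*1$. Let $\chi_0(t)$ be the parity of the number evaluated as $1*1$.

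**Lemma 3.5.** *On $\Sigma$-trees of value $0$, the parity $\chi$ is definable in $\mathrm{RX}^{\#}$ with unnested constraints $\rho>1$. On $\Sigma_0$-trees of value $0$, the parity $\chi_0$ is definable in $\mathrm{RX}^{\approx}$.*

*Proof.* Let $\rho_a$ be the counting-free path that follows the curve from $\mathrm{in}_a$ and selects the leaves whose mark it traverses. It selects one node if the curve is closed and none otherwise. Different closed curves give different nodes. With $\downarrow_1$ for the left child, Lemma 3.3 shows that

$$\langle\downarrow_1/\rho_0\rangle\wedge\bigwedge_{a}\Big(\neg\langle\rho_a\rangle\vee\big((\downarrow_1/\rho_0\cup\rho_a)>1\big)\Big)$$

holds exactly at the closing gates. A node has a marked value exactly when its subtree has an odd total number of leaves $m$ and closing gates. Finally, $\chi$ is the parity of the number of closing gates with a marked left child.

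Over $\Sigma_0$ there are no closed curves. A path equality with the identity path tests whether one terminal of the current node comes after another on the same curve. These tests identify the first out-terminal after $\mathrm{in}_0$, and hence the value of the node. This defines $\chi_0$. ∎

### 3.3 Restrictions

A *piece* is a tree with numbered holes, each occurring once. Its *ports* are its top, numbered $0$, and its holes. A *context* has one hole. When pieces are assembled into a tree, their tops are called *junctions*.

**Definition 3.6 (Restriction).** A substitution $h$ assigns to each symbol a piece of the same arity. It is *faithful* if each $h(\sigma)$ computes the operation $\sigma$ wherever that operation is defined. A *restriction* is a pair $(C,h)$, where $h$ is faithful and $C$ is a possibly empty context mapping $0$ to $0$. Its *instances* are the trees $C[h(t)]$ with $t$ of value $0$.

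Instances have value $0$. Restrictions can therefore be composed: refining $(C,h)$ by $(C',h')$ gives $(C[h(C')],h\circ h')$.

**Lemma 3.7.** *The parity $\chi$ is nonconstant on the instances of every restriction over $\Sigma$. The same holds for $\chi_0$ over $\Sigma_0$.*

*Proof.* For binary $\sigma$, the piece $h(\sigma)$ computes the identity when either argument is $0$. Hence every gate on the path from the other hole acts as a permutation of the values. It must be a $+$ with an unmarked side value, or a $*$ with side value $0$. So only the gate where the paths from the two holes meet can contribute a variable amount to either parity.

Over $\Sigma$, that gate is closing exactly when the substituted gate is. Thus $\chi(C[h(t)])$ is the sum of a term depending only on the multiset of symbols of $t$ and the number of closing gates of one fixed kind in $t$. The trees

$$\big(((1+m)+1)*1\big)+\big((2+2)+2\big)+\big((1*0)+1\big),$$
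$$\big(2*((2+m)+2)\big)+\big((1+1)+1\big)+\big((1*1)+0\big)$$

have value $0$ and the same symbols. Each has one closing gate, and the two gates are of different kinds.

Over $\Sigma_0$, the three contexts around the meeting gate compute translations. If that gate is $+$, the piece computes addition. If it is $*$, neutrality of $0$ forces all three translations to be trivial. Since $1+1\ne1*1$, the meeting gate is $\sigma$, and it is evaluated as $1*1$ exactly when the substituted gate is. Now compare $((1*1)+(2*2))+(0+0)$ with $((1*0)+(2*0))+(1+2)$. ∎

## 4. Networks

We describe nondeterministic tree-walking automata by their configuration graphs.

**Definition 4.1 (Network).** A *network* has a finite set $Q$ of states and an additional state $\checkmark$. For each symbol of arity $n$, it has a directed graph on $\{0,\dots,n\}\times(Q\cup\{\checkmark\})$, in which the vertices $(i,\checkmark)$ are mutually connected. A *root graph* is a directed graph on $Q\cup\{\checkmark\}$. No edge leads from $\checkmark$ to a state of $Q$.

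Gluing these graphs along a tree, with a root graph at the top, gives a graph on pairs (node, state). A vertex *accepts* if it reaches the state $\checkmark$, and is *trapped* otherwise. The *trap* at a node is its set of trapped states.

The *type* of a piece consists of the partial operation it computes and the reachability relation among the vertices at its ports. Equality of types, written $\equiv$, is a congruence with finitely many classes in each arity.

For a root graph $r$ and a context $C$, let $rC$ be the root graph given by reachability among the vertices at the hole of $C$ under $r$. Similarly, we pull a network back along $h$ by giving $\sigma$ the reachability relation of $h(\sigma)$.

A set $T\subseteq Q$ is *closed* for a piece if no path in the piece leads from a state in $T$ at a port to a state outside $T$ at a port. It is *invariant* if it is closed for all pieces of some faithful substitution.

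We will use the following **replacement principle**. Suppose that the trap at $v$ is closed for a tree $t'$, and replace the subtree at $v$ by $t'$. A path from a formerly trapped vertex can leave $t'$ only at formerly trapped vertices. Hence the trap at $v$ does not shrink, and the former trap at the top is closed for the whole new tree.

**Theorem 4.2 (Constant traps).** *For every network and root graph, over either $\Sigma$ or $\Sigma_0$, there is a restriction over that alphabet such that the tops of all copies of the pieces $h(\sigma)$, in all instances, have the same trap.*

The conclusion survives refinement, so the theorem can be applied successively to finitely many networks. Its proof begins here and ends in Section 6.

**Lemma 4.3.** *In a counterexample with the fewest states, every invariant set is $\emptyset$ or $Q$.*

*Proof.* Suppose that $T$ is another invariant set. After pulling back, we may assume that $T$ is closed for every symbol. This remains true under further pullbacks.

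First let the root graph have no path from $T$ to $Q\setminus T$, a property also preserved by restrictions. By minimality, some restriction makes the trap of the subnetwork on $T$ constant. In the pulled-back network and root graph, redirect the edges entering accepting states of $T$ to $\checkmark$, and delete $T$. Acceptance of the other states is unchanged on trees of value $0$. A second use of minimality proves the theorem for this root graph.

Apply this successively to the empty root graph and to each root graph with a single edge $s\to\checkmark$. Ignoring the root graph, it is now independent of the junction and the instance whether a state reaches $\checkmark$ and, if it does not, which top states it reaches. The same information is then fixed for the top vertices. It determines acceptance under every root graph, a contradiction. ∎

## 5. Wires

This section applies to any network over either alphabet.

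### 5.1 Neutral pieces

The types of nonempty contexts that compute permutations of the values form a finite semigroup $S$. Choose an idempotent $E$ in its minimal ideal. Then $\Gamma=ESE$ is a group with identity $E$, and $E$ computes the identity on values. We use the same letter for a type and for a piece representing it.

A piece is *padded* if attaching $E$ at any port preserves its type. A root graph is padded if $rE=r$. A tree is *proper* if it is padded and has a value in $\mathbb Z_3$. A padded binary piece $G$ is *$t$-neutral* if $G(t,\square)\equiv G(\square,t)\equiv E$.

We need an elementary coloring fact. In a sufficiently high complete tree with a fixed finite set of colors, some node has its own color in each of its child subtrees. Otherwise we could keep descending into a subtree with fewer colors.

**Lemma 5.1.** *There are a proper tree $Z$ of value $0$ and $Z$-neutral pieces $X,O$ computing $+$ and $*$, respectively.*

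*Proof.* Assemble a high complete tree from the piece $E(E\square+E\square)$ and leaves $E0$. Color each junction by the element of $\Gamma$ given by the context above it, using $E$ at the top. Take three junctions of equal color as in the coloring fact.

By cancellation in $\Gamma$, their subtrees have the same type $Z$, and the piece $X$ between them is $Z$-neutral. All its side trees have value $0$, so it computes $+$.

The same construction for $*$ gives $Z'$ and $O'$. The context $\gamma=X(\square,Z')\in\Gamma$ computes the identity, and $\gamma Z\equiv Z'$. Take $O=\gamma^{-1}O'(\gamma\square,\gamma\square)$. ∎

For proper $t$, put $\lambda_t=X(\square,t)$ and $\kappa_t=X(t,\square)$. Both belong to $\Gamma$, and both send $Z$ to $t$.

A *position* is a pair $(r,t)$ of a padded root graph and the type of a padded tree, valid or not. Let $\Pi$ be the finite set of positions, and $\Pi_t$ the subset with tree type $t$. Each junction of an assembly of padded pieces, under a padded root graph, has a position.

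We identify a state with the function $\Pi\to\{0,1\}$ recording whether it accepts. The group $\Gamma$ acts on positions by $\gamma(r,t)=(r\gamma^{-1},\gamma t)$, and hence on functions. Let $\mathcal F$ be the set of translates of states. We say that $f$ *dominates* $g$ if $f\ge g$ on $\Pi$.

A *stack* is a context $E^n$. All its junctions have the same position, so a path inside a stack, from state $p$ at one junction to state $q$ at another, shows that $p$ dominates $q$.

For a padded binary piece $G$, we say that $f_i\ge g_j$ *holds at $G$* if $f$ at port $i$ is at least $g$ at port $j$, for all padded root graphs and all padded trees in the holes. If $G$ is $Z$-neutral, define

$$L_G(r,t)=(rG(\square,t),Z),\qquad R_G(r,t)=(rG(t,\square),Z).$$

These are the positions of a copy of $Z$ inserted to the left or right of $t$. The insertion changes no other position.

### 5.2 Wires and their ends

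**Definition 5.2 (Wire).** A *wire* of a proper tree $t$ is a pair $(p,q)$ of distinct functions in $\mathcal F$ that agree on $\Pi_t$ and satisfy the following condition. For every $t$-neutral $G$, there is an ordering $i,j$ of its holes such that

$$p_0\ge p_i,\qquad q_i\ge p_j,\qquad q_j\ge q_0 \tag{1}$$

hold at $G$. We call $p$ the *start* and $q$ the *finish*. Both are *ends*.

A wire thus behaves like a depth-first search. Conjugating neutral pieces shows that $\gamma\in\Gamma$ maps the wires of $t$ onto those of $\gamma t$.

**Lemma 5.3 (Chains).** *Suppose that a proper tree $t$ has a path from state $p$ to state $q$ at its top. Then there are wires $(p^1,q^1),\dots,(p^n,q^n)$ of $t$, with $n\ge0$ and all ends being states, such that on $\Pi$*

$$p\ge p^1,\quad q^1\ge p^2,\quad\dots,\quad q^n\ge q.$$

*For $n=0$ this means $p\ge q$.*

*Proof.* Let $G_1,\dots,G_\ell$ represent all $t$-neutral types. They include a conjugate of $X$. Let $H$ be the complete binary assembly with $G_j$ on level $j$. Form a high complete tree of copies of $H$, with leaves $t$. All its subtrees at junctions have type $t$, and all nonempty contexts between junctions have type $E$.

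Take a simple path from $p$ to $q$ in this tree. A *visit* to a junction is a maximal subpath using edges below it. Call a visit *essential* unless its entry state dominates its exit state. Color each junction by the sequence of entry–exit pairs of its essential visits. These sequences have bounded length.

An essential visit to $u$ contains an essential visit to every junction $x$ below $u$. Otherwise, put any padded tree at $x$ and any padded root graph at $u$. The two junctions have the same position, and the visit would show that its entry dominates its exit.

Choose $u$ by the coloring fact, applied to the tree of copies of $H$. For each $G_j$, there are junctions $x,y$ below $u$, of the same color as $u$, such that the piece between the three has type $G_j$. By counting, the $k$th essential visit to $u$ contains exactly the $k$th essential visits to $x$ and $y$. All three have the same pair $(p',q')$.

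The portions before, between and after these two inner visits give (1) at $G_j$. On $\Pi_t$, the visit itself gives $p'\ge q'$, and the middle inequality gives the converse. So $(p',q')$ is a wire. The portions of the path outside the essential visits to $u$ give the required dominations. ∎

Consequently, **a trap at a position is closed for a proper tree $t$ whenever each wire of $t$ between states has equal values on its two ends at that position.**

**Lemma 5.4 (Ends).** *Let $t$ be proper and let $G$ be $Z$-neutral.*

1. *Each wire of $Z$ has a $G$-left end $w=w\circ L_G$ and a $G$-right end $w'=w'\circ R_G$. Either end determines the other. The $X$-left ends are fixed by $\lambda_t$, and the $X$-right ends by $\kappa_t$.*
2. *The sets of starts and finishes do not depend on $t$. The wires of $t$ form a perfect matching $M_t$ between $X$-left and $X$-right ends. Two distinct ends agree on $\Pi_t$ only if they are matched.*
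3. *Every end has the same sum over $\Pi_t$ as over $\Pi_Z$.*
4. *Draw matchings with the $G$-left ends on the left and the $G$-right ends on the right. If $t_1$, $t_2$ and $t=G(t_1,t_2)$ are proper, then $M_t$ is obtained by concatenating $M_{t_1}$ and $M_{t_2}$ and discarding cycles.*

*Proof.* (1) Put $Z$ in hole $i$ in Definition 5.2. The first two inequalities show that $p$ has the same value at the top and at this copy of $Z$. Hole $j$ gives the corresponding statement for $q$. So both ends are determined by their common restriction to $\Pi_Z$.

An $X$-left end satisfies an inequality between ports $0$ and $1$ of $X$. It is therefore comparable with its translate by $\lambda_t$. Since $\lambda_t$ has finite order, the two are equal. The other side is symmetric.

(2) Both $\lambda_t$ and $\kappa_t$ map the wires of $Z$ onto those of $t$, and each end is fixed by one of them. Thus starts remain starts and finishes remain finishes, and counting gives equality of these sets. Since $\lambda_t$ fixes the $X$-left ends, it permutes the $X$-right ends, which gives the matching. Two ends on the same $X$-side that agree on $\Pi_t$ also agree on $\Pi_Z$, so they are equal.

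(3) Both $\lambda_t$ and $\kappa_t$ map $\Pi_Z$ bijectively onto $\Pi_t$, and one of them fixes the end.

(4) Follow the concatenated diagram from a start $w$ at the top. By the wire inequalities and item 2, we arrive at a finish $w'$ with $w\ge w'$ on $\Pi_t$. This is a bijection from starts to finishes. By item 3, their total sums over $\Pi_t$ agree, so all these inequalities are equalities. Item 2 then shows that $w$ and $w'$ are matched. ∎

### 5.3 Blocks

We now show that, after a substitution, wires can only perform a plain traversal or follow the curves of Section 3.

**Lemma 5.5 (Blocks).** *There is a proper tree $y$ of value $1$ with the following property. Put $y_0=Z$, $y_1=y$ and $y_2=X(y,y)$. The ends split into:*

- *plain pairs, which are matched by all three trees $y_k$; and*
- *blocks of six ends, named $\mathrm{in}_a,\mathrm{out}_a$.*

*On each block, the matching of $y_k$ and the inequalities (1) at $X,O$ follow the links of $k,+,*$ in one of the two layouts. All three in-ends are starts, or all three out-ends are, or both. The elements $\lambda_y$ and $\kappa_y$ cyclically permute the block's $X$-right and $X$-left ends, respectively.*

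*Proof.* Since $1*1=1$, all iterated $O$-products of $E1$ are proper of value $1$. By Lemma 5.4(4), one of them, $y$, has an idempotent matching under $O$-concatenation.

Call the two ends of a wire of $Z$ a *pair*. Let $\tau$ be the permutation of pairs for which $M_y$ matches the $X$-left end of $\omega$ with the $X$-right end of $\tau\omega$. Give a pair the sign $+$ if its $X$-left end is $O$-left, and the sign $-$ otherwise.

If $t$ is proper of value $0$, then $O(\square,t)\in\Gamma$. Some $O$-power of $M_t$ is therefore the identity diagram, so $M_t$ matches no two ends on the same $O$-side. For $t=X(y_2,y)$, this says that $\tau^3$ preserves signs.

On a cycle of $\tau$ with constant sign, $O(y,y)$ acts as $\tau^2$. Idempotence makes this cycle a fixed point, which is a plain pair.

On any other cycle $\omega_0,\omega_1,\dots$, every third pair has the minority sign. Let $\omega_0$ be one of them. In $O(y,y)$, the path from the $X$-left end of $\omega_1$ makes four passages through copies of $y$ and exits on $\omega_5$. In $y$ it exits on $\omega_2$. Idempotence gives $\omega_5=\omega_2$, so the cycle has length three.

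Give the minority pair index $0$. If the majority sign is $+$, call the $X$-left ends in-ends and number the pairs along $\tau$. This gives the original layout. Otherwise call the $X$-right ends in-ends and number along $\tau^{-1}$. This gives the mirrored layout.

Finally, $\lambda_y$ acts as $\tau$ on $X$-right ends, and $\kappa_y$ acts as $\tau^{-1}$ on $X$-left ends. Both preserve the set of starts. ∎

A block $B$ *covers* a block $B'$ if every end of $B$ dominates every end of $B'$.

**Lemma 5.6 (Changing curves).** *Let $e\in B$ and $g\in B'$, and suppose that $e_i\ge g_j$ holds at $G\in\{X,O\}$. Then either $B$ covers $B'$, or all of the following hold:*

- *the blocks have the same layout;*
- *each end of $B$ dominates the end of $B'$ with the same name;*
- *the terminal named by $e$ at port $i$ and the terminal named by $g$ at port $j$ are equal or joined by a link of the gate.*

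*Proof.* Suppose first that an end of $B$ dominates an end of $B'$ on the opposite $X$-side. The elements $\lambda_y,\kappa_y$ move these two ends independently. So, on $\Pi_Z$, each pair of $B$ is at least each pair of $B'$. Composing with $L_X$ and $R_X$ gives all dominations between ends on the same side. The $O$-left ends of a block include ends on both $X$-sides, so composing with $L_O$ and translating gives the remaining ones. Thus $B$ covers $B'$.

Now assume that $B$ does not cover $B'$. Putting $Z$ in both holes gives $\omega\ge\omega'$ on $\Pi_Z$, where $\omega,\omega'$ are the pairs of $e,g$. Composing with $L_X$ and applying $\kappa_y$ gives $\tau^k\omega\ge\tau^k\omega'$ for all $k$. Composing with $L_O$, the first paragraph shows that these pairs have equal signs. Hence the layouts and indices agree, and ends with the same name are dominated as claimed.

The gate has a left, a middle and a right link with this index. With $Z$ in hole $2$, the left link carries the $G$-left end and the other two carry the $G$-right end. With $Z$ in hole $1$, only the right link carries the $G$-right end. If our terminals were on different links, one of these choices would give a domination between opposite $G$-sides. Since the signs agree, these are opposite $X$-sides, a contradiction. ∎

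### 5.4 The remaining states

A state is *down-persistent* if, inside some stack, it has a path from a junction to itself at a lower junction. *Up-persistent* states are defined symmetrically. Every complete crossing of a long stack contains a state persistent in the direction of the crossing.

A state $d$ is a *descent* if $d_0\ge d_1$ and $d_0\ge d_2$ hold at both $X$ and $O$. It is an *ascent* if the reverse inequalities hold. A state is *relevant* if it is an end, an ascent or a descent. Over $\Sigma$, put $\bullet=Em$.

**Lemma 5.7.**

1. *An up-persistent state is an end or an ascent. A down-persistent state is a start, a plain end or a descent.*
2. *A state accepting somewhere on $\Pi_Z$ dominates a state that is an end or an ascent.*
3. *If the trap at a position has no down-persistent state, it is closed for every padded tree.*
4. *If the trap at $\pi$ is empty, every function in $\mathcal F$ equals $1$ at $\pi$.*
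5. *In an assembly of $X,O,y_k,\bullet$, every accepting pair (junction, state) leads to an accepting pair at the top, through relevant states, by steps of three kinds:*
   - *an inequality holding at a gate, which includes domination at one junction;*
   - *a wire of a leaf $y_k$;*
   - *at the top of $\bullet$, a step from a down-persistent $d$ to a state $g$ with $d\ge g$ on $\Pi_\bullet$.*

*Proof.* (1) Let $d$ be down-persistent and $G\in\{X,O\}$. With stacks attached, $G(\square,Z)$ has a path from $d$ at port $0$ to $d$ at port $1$. Expand its visits to $Z$ by Lemma 5.3. If no wire occurs, then $d_0\ge d_1$ holds at $G$.

Otherwise let $(p,q)$ be the first wire. Then $d_0\ge p_2$ holds at $G$, and the whole path gives $d\ge p\circ R_G\ge d$. So $d$ is $p$ or $q$. If $d=q$, putting $Z$ in hole $1$ gives $q\ge p$. By Lemma 5.4(3), the two ends agree on $\Pi_y$, so they are plain.

The other hole is symmetric. For an up-persistent state, the same argument gives either the reverse inequalities or an end.

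(2) Put a long stack above $Z$, and extend an accepting path by moving $\checkmark$ to the top. The path crosses the stack and so meets an up-persistent state. Apply Lemma 5.3 to its earlier visits to $Z$, and use item 1.

(3) Put a long stack above the tree. A path from the trap cannot cross it, and paths inside it give dominations.

(4) Surround a junction of position $\gamma\pi$ by two copies of $\gamma\gamma^{-1}\equiv E$. Every state accepts at $\pi$, so every state has a path from the middle of $EE$ to an outer port. Here such a path passes a junction of position $\pi$, where all states accept.

(5) Insert a long stack at every junction, and start at the top of the appropriate stack. Extend an accepting path by moving $\checkmark$ to the top of the tree. Choose a persistent state in each complete crossing of a stack, stopping at the top stack. Between consecutive choices, the path stays in one piece and its adjacent stacks. A gate gives a step of the first kind, and $\bullet$ gives one of the third. For $y_k$, use Lemma 5.3. ∎

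## 6. Constant Traps

We now prove Theorem 4.2. Fix a counterexample with the fewest states, with root graph $r_0$. A position is *real* if it is $(r_0C,Z)$ for a padded context $C$ mapping $0$ to $0$.

**Lemma 6.1.** *The trap at a real position contains no nonempty invariant set.*

*Proof.* By Lemma 4.3 that set would be $Q$. Then no path leads from $Q$ to $\checkmark$, either in $r_0C$ or in the pieces of the witnessing substitution $h$. The restriction $(C,h)$ would have constant trap $Q$. ∎

Over $\Sigma$, put $\mu=O(y_1,O(\bullet,y_2))$, which has value $[0,0]$. A *standard* tree is a valid assembly of $X,O,y_k,\mu$. Over $\Sigma_0$ we omit $\mu$.

For each block, draw the curves of a standard tree in its layout, and cut them at every passage through $\bullet$. Call the resulting parts *segments*. By Example 3.4, each closed curve has two *inner* segments, strictly inside its copy of $\mu$, and one *outer* segment. The strands of a proper standard tree are not cut. We use two consequences.

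- **Propagation.** If a block vanishes at a terminal, it vanishes further along that segment in the direction of its wires. This follows from (1) and Lemma 5.5.
- **Conservation.** Along each strand of a proper standard tree $s$, a block has constant value. Indeed, values cannot increase from its three starts to its three finishes. By Lemma 5.4(3), the starts and finishes have equal total sums over $\Pi_s$.

A position in $\Pi_Z$ is *uniform* if each block has a single value there. Its trap is closed for every $y_k$, by Lemma 5.3. It is also closed for $G\in\{X,O\}$, since all three ports of $G(Z,Z)$ have that position.

For a padded context $D$ with $s=DZ$ proper, and for $\gamma\in\{\lambda_s,\kappa_s\}$, define

$$f_{D,\gamma}(r,Z)=(r\gamma^{-1}D,Z).$$

We realize $\gamma^{-1}$ as a positive power of $\gamma$. Thus we expand $Z$ into $\gamma^{-1}DZ$ and move to the hole of $D$. This map preserves real positions. At the top of $s$, the functions fixed by $\gamma$ keep their original values.

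Let $F=X(y_1,X(O(y_1,O(\square,y_1)),y_1))$. By Example 3.4 and conservation, the hole of $F$, filled with $Z$, always has a uniform position.

### 6.1 Trees without marks

Over $\Sigma_0$, use $F$ to obtain a uniform real position $(r,Z)$. Its trap is invariant, hence empty.

A standard tree of value $0$ has the same matching as $Z$. Its top trap under $r$ is therefore closed for $Z$, and is empty by replacement. By Lemma 5.7(4), all ends accept at the top. There are no closed curves, so block ends accept everywhere. Plain wires traverse the whole tree and finish at the top, so they accept everywhere, as do ascents. Lemma 5.7(2) shows that all traps are empty. This contradiction proves Theorem 4.2 over $\Sigma_0$.

### 6.2 Trees with marks

We use two contexts whose hole lies on a closed curve:

$$D_1=O\big(X(y_1,X(\mu,y_1)),\,O(F,y_1)\big),\qquad D_2=O\big(O(y_2,F),\,X(y_2,X(\mu,y_2))\big).$$

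With $Z$ in the hole, the top gate is closing, and the outer segment uses all three links of the hole in both layouts. The four maps $f_{D_i,\gamma}$ are the *closing maps*. Their images are uniform.

**Lemma 6.2 (Opening a curve).** *Let $\pi$ be real and $f$ a closing map. No state is trapped at $f^n\pi$ for all $n\ge1$.*

*Proof.* A vertex in a tree of type $Z$ accepts exactly when it reaches, without using the root graph, a top state outside the trap. So the trap at a position in $\Pi_Z$ determines acceptance throughout every such tree. In particular, it determines the values of $\mathcal F$ and the next trap under $f$. The traps at $f^n\pi$ are therefore eventually periodic.

Let $T$ be their intersection over a period, and suppose that $T\ne\emptyset$. Let $r^*$ have an edge to $\checkmark$ from each state outside $T$, and put $\pi^*=(r^*E,Z)$. A vertex in a tree of type $Z$ accepts under $r^*E$ exactly when it accepts under one of the root graphs of the period. Hence $\pi^*$ is uniform, and both $\pi^*$ and $f\pi^*$ have trap $T$. Each block thus has the same value at these two positions.

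Expand $Z$ at $\pi^*$ as in the definition of $f$. Let $v$ be the unmarked child of the top gate of $D_i$. Two strands of $v$ lie on strands of $D_iZ$, so conservation gives them the block values of $\pi^*$. The third passes through the hole and has the block values of $f\pi^*$. Each block therefore has a single value at $v$. Plain pairs also agree there, since the subtree at $v$ is assembled without $\mu$.

It follows that the trap at $v$ is closed for $Z$. Replace the subtree at $v$ by $Z$. This opens the closed curve: the new tree is valid and has a marked value. By replacement, $T$ is closed for it.

The set $T$ is also closed for $X,O,y_k$. Adding suitable trees $y_k$ on the two sides with $X$ gives a tree of value $[0,0]$ for which $T$ is closed. So $T$ is invariant, contradicting Lemma 6.1. ∎

**Lemma 6.3.** *Every state that is a plain end or a descent accepts at every real position.*

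*Proof.* A trapped descent remains trapped under every closing map.

Suppose that a plain pair vanishes, and let $p$ be a start in it. Choose $\gamma$ fixing $p$, and choose $D_i$ so that the wire enters the unmarked child first. The wire traverses every junction of that child, so the pair vanishes at the hole. The same closing map can be repeated.

Both cases contradict Lemma 6.2. ∎

Let $(r,Z)$ be real and $t$ standard of value $0$. Inserting $Z$ with $X$ at any junction gives a real position. Hence the states of Lemma 6.3 accept at all junctions of $t$, including those inside $\mu$. By conservation, the top trap of $t$ is closed for $Z$. Replacement gives

$$\operatorname{trap}(r,t)\subseteq\operatorname{trap}(r,Z). \tag{2}$$

Now choose a real position $\pi_0=(r,Z)$ with as few trapped ascents as possible. Let $U$ be the set of these ascents.

**Lemma 6.4 (Closed curves).** *Under $r$, in a standard tree $t$ of value $0$, no state that is a block end is trapped on an outer segment.*

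*Proof.* Let $\mathcal R$ consist of the positions $(rC,Z)$ where the path to the hole of $C$ passes only through pieces $X,O$, and $CZ$ has the type of a standard tree of value $0$. These positions are real. By (2), their trapped ascents lie in $U$, and by minimality they are exactly $U$. Trapped ascents at junctions of $t$ also lie in $U$.

The set $\mathcal R$ contains the positions of copies of $Z$ inserted into $t$. It is preserved by closing maps. It is also preserved by appending $\kappa_y^{-1}\lambda_y$ to the context, which rotates the three pairs of every block.

Fix a closed curve of $t$, and let $v$ be the junction above its leaf $\bullet$. Among the blocks containing a state, define:

- $J$, the blocks all of whose ends vanish at $v$;
- $A$, the blocks that vanish somewhere on the outer segment.

Then $J\subseteq A$. By propagation, a block in $A$ vanishes at each of its starts at $v$ that lies on the outer segment.

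Let $f=f_{D_1,\lambda_s}$, where $s=D_1Z$. We claim that **if $J$ vanishes at $\pi\in\mathcal R$, then $A$ vanishes at $f\pi$.** The hypothesis holds at the position of a copy of $Z$ inserted at $v$. Iterating the claim and applying Lemma 6.2 then gives $A=\emptyset$, as required.

To prove the claim, consider $s$ in the expansion of $\pi$. Let $N$ be the following set of pairs (junction, state) in $s$:

- the states in $U$ and in blocks of $J$, at every junction;
- the states in blocks of $A$, at terminals of the outer segment;
- the states on inner segments that vanish at the corresponding terminals of the chosen copy of $\mu$ in $t$.

The members of $N$ at the top are trapped. For $J$ this follows from conservation, and for $U$ from $f\pi\in\mathcal R$. It therefore suffices to show that $N$ is preserved by the steps of Lemma 5.7(5).

*Gate steps.* Consider a step from $e$ to $g$, starting in $N$. Every block represented in $N$ has an end vanishing at $v$, by propagation. Inserting $Z$ and rotating shows that $e$ vanishes somewhere on $\mathcal R$. This is also true if $e\in U$. Since $e\ge g$ on $\Pi_Z$, the state $g$ vanishes there too. By Lemma 6.3, either $g\in U$ and we are done, or $g$ belongs to a block $B'$.

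If $e\in U$, then $g$ vanishes throughout $\mathcal R$. Rotation and insertion give $B'\in J$.

Otherwise $e$ belongs to a block $B$, and Lemma 5.6 applies. If $B$ covers $B'$, or if $B\in J$, then $B'\in J$. In the remaining case the step stays on the same segment, and ends with the same name are dominated. On the outer segment this gives $B'\in A$. On an inner segment, the same inequality holds in $t$, so the target vanishes there.

*Steps through $y_k$.* These follow a link of a segment, and matched ends have equal values at the leaf. They preserve $N$.

*Steps through $\bullet$.* By Lemmas 5.7(1) and 6.3, the source is a start of a block. In each of the three cases defining $N$, it vanishes at $v$ in $t$. The target therefore vanishes there too. It is an ascent in $U$, an end on an inner segment, or an end on the outer segment whose block is in $A$. In every case it lies in $N$.

Thus $N$ is trapped. The hole lies on the outer segment and has a uniform position, which proves the claim. ∎

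*Proof of Theorem 4.2 over $\Sigma$.* Apply Lemma 6.4 to the expansion defining $f\pi_0$. Together with Lemmas 6.3 and 5.7(1), it shows that the trap at $f\pi_0$ has no down-persistent state. This trap is closed for $X,O$, and by Lemma 5.7(3) for all padded trees. It is invariant, hence empty. We may therefore choose $\pi_0$ itself to have an empty trap.

Substitute $y_0,y_1,y_2,\mu,X,O$ for $0,1,2,m,+,*$, and use the context of $\pi_0$. In every instance, (2) and Lemma 5.7(4) show that all ends and ascents accept at the top of the substituted tree.

At the top of any substituted piece, each terminal lies on a strand of that tree or on an outer segment. So all states that are block ends accept, by conservation and Lemma 6.4. States that are plain ends or ascents accept as well. By Lemma 5.7(2), every such trap is empty, contradicting the choice of the counterexample. ∎

## 7. Expressiveness

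An instance of $(C,h)$ is partitioned into $C$ and copies of the pieces $h(\sigma)$. A formula is *local* if its truth at a node depends only on which of these pieces contains the node and on its place in that piece. Locality is preserved by refinement and by Boolean operations.

**Lemma 7.1 (Locality).** *Over either alphabet, every restriction has a refinement for which a given RX formula is local.*

*Proof.* We treat subformulas from the inside out. Labels are local. Consider $\langle\rho\rangle$, with all tests of $\rho$ already local.

Take a finite automaton for $\rho$, with sibling moves routed through the parent. Define a network whose states record an automaton state and a move in progress across a tree edge. The graph of $\sigma$ records the runs inside $h(\sigma)$, with an edge to $\checkmark$ when a node can be selected there. The context gives the root graph in the same way. These graphs are well defined because the tests are local.

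Refine by Theorem 4.2. A run from a node either selects a node before leaving its piece or reaches a port. Acceptance at ports is now constant, so $\langle\rho\rangle$ is local. ∎

**Lemma 7.2 (Locality with counting).** *Over $\Sigma_0$, the same holds for every $\mathrm{RX}^{\#}$ formula.*

*Proof.* Consider $\rho>k$, with local tests, and form the network above. Call the selected nodes *targets*. Take $E,X,O,y_j$ from Section 5, and put $n=2k+4$. Refine by the context $E^n$ and by the substitution that attaches $E^n$ at every port of $X,O,y_j$. Call these copies of $E^n$ *buffers*. Two buffers meet at each junction.

Call a vertex *rich* if it reaches more than $k$ targets inside one of the new pieces, counting the new root context as a piece. We claim that a path passes a rich vertex if it completely crosses a buffer and ends at a target outside the root context.

Take its last complete crossing, of a buffer $H$, and a state $p$ in which this crossing passes an inner junction of $H$. All positive powers of $E$ have the same type. The entry vertex of the crossing therefore reaches $p$ at every inner junction of $H$. There are three possibilities for the rest of the path.

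- It stays in $H$ and the adjacent buffer. Then $p$ reaches a target from the middle of $EE$.
- It stays in a binary piece $G$ and its buffers. Filling an unused hole with $Z$ turns $G$ into a context of type $E$, with the same conclusion.
- It stays in $H$ and a leaf $y_j$. Expand $y_j\equiv G(y_j,y_j)$ with $G$ neutral. A reachable target lies outside one of the two copies of $y_j$. Hence, from the middle of $EE$ in $EEy_j$, the state $p$ reaches a target in $EE$.

In each case, from every inner junction of $H$, a target in an adjacent copy of $E$ is reachable within the piece. This gives at least $(n-1)/2>k$ targets, and proves the claim.

Now apply Theorem 4.2 to the tests "reach a rich vertex" and "reach state $s$ at the hole of the present root context", for all $s$. Use a refinement with a nonempty context.

At any port of a resulting piece, each state either always reaches a rich vertex or never does. In the first case it has more than $k$ targets. In the second, its targets are a fixed set in the two buffers at that port, together with a fixed set in the earlier root context. These sets and their overlaps do not depend on the instance or on the copy of the piece. Adding the targets reached inside the piece shows that $\rho>k$ is local. ∎

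*Proof of Theorem 2.3.* Start from a restriction with a nonempty context, and refine it to make a given formula local. The root belongs to the context, so the formula has the same truth value at the root of every instance.

By Lemmas 7.1 and 3.7, no RX formula defines $\chi$ on $\Sigma$-trees of value $0$. By Lemmas 7.2 and 3.7, no $\mathrm{RX}^{\#}$ formula defines $\chi_0$ on $\Sigma_0$-trees of value $0$. Lemma 3.5 defines both in the next language of the hierarchy. ∎

**Corollary 7.3.** *On finite ordered trees, the paths of Regular XPath are closed under neither intersection nor complementation.*

*Proof.* On trees of value $0$, each constraint in Lemma 3.5 has the form $(\rho\cup\rho')>1$, where both paths select at most one node. It is equivalent there to $\langle\rho\rangle\wedge\langle\rho'\rangle\wedge\neg\langle\rho\cap\rho'\rangle$. Closure under intersection would thus define $\chi$ in RX. Since union is available, closure under complementation would imply closure under intersection. ∎

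## 8. Conclusions

Once arbitrary paths can be iterated, numerical constraints are more than abbreviations. Distinguishing one selected node from two already exceeds Regular XPath, whatever the nesting of its tests. At the same time, constant bounds do not suffice to express path equality. Regular XPath with counting is therefore a distinct level of expressive power on finite ordered trees.

Two questions about this level remain open here. The first is whether every constraint $\rho>k$ can be expressed using constraints of the form $\rho'>1$. The second is whether nesting constraints gives a strict hierarchy.
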